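\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{The in-degree distributions that prevent the onset of oscillations
in mean field networks of inhibitory theta neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the degree-based Ott/Antonsen equations for inhibitory theta neurons with neutral
assortativity. We determine exactly which in-degree distributions keep the asynchronous
state locally asymptotically stable for every coupling strength, every exponential synapse,
and every excitability density in a smooth class containing the Lorentzians and Gaussians.
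The answer is an inequality involving the degree distribution alone. When it fails,
instability and periodic solutions occur for some parameter values. A second inequality
settles the same question for arbitrary synaptic kernels, including delayed ones. For an
in-degree density $p$ on $(0,\infty)$, the first inequality holds if $p(k)/k$ is
nonincreasing, and the second holds if $p$ is convex and nonincreasing. Both fail for every
lognormal distribution and every distribution bounded away from zero, whatever its variance.
We also prove a global result. Fix the excitability density and let $P$ be the cumulative
in-degree distribution. If $P(k)/k^a$ is nonincreasing for small enough $a>0$, then all
solutions converge, for all couplings and kernels. For gamma distributed in-degrees and an
excitability density that is exponential above threshold, such convergence holds exactly
when the coefficient of variation of the in-degree is at least one.
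\end{abstract}

\section{Introduction}

Inhibition can synchronise a population of neurons, and differences between the neurons work
against it. One source of such differences is the wiring, since a neuron with many incoming
connections is inhibited more strongly than a neuron with few. Roxin~\cite{rox} observed
that a broad in-degree distribution suppresses oscillations in inhibitory networks of leaky
integrate-and-fire neurons. Laing~\cite{lai} derived degree-based mean field equations for
theta neurons, the normal form of Type-I excitability, and traced the effect numerically to a
Hopf bifurcation for uniform and beta distributions. He also cautioned that Lorentzian
excitabilities, on which the reduction rests, need not give generic behaviour.

These results leave open whether a degree distribution can remove the instability, or only
move it to other parameter values. They also leave open whether width is the property that
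matters. In this paper we answer both questions for the mean field equations, with
excitabilities drawn from any density in the smooth class defined in Sec.~\ref{sec:model}.
We give a necessary and sufficient condition on the in-degree distribution for the
asynchronous state to be locally stable at all parameter values. We do this for exponential
synapses (Theorem~\ref{thm:exp}) and for arbitrary synaptic kernels
(Theorem~\ref{thm:gen}). Both conditions require a minimum width, but no width is
sufficient: there must also be enough neurons of very low relative in-degree
(Theorem~\ref{thm:dist}). Under a hypothesis of this kind, whose strength depends on the
excitability density, we prove convergence from all initial conditions
(Theorem~\ref{thm:glob}).

Previous analytical work treats particular distributions. Golomb and Hansel~\cite{golhan}
found the mean degree needed for synchrony in weakly coupled sparse random networks. For
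equal degrees, exponential synapses and Lorentzian excitabilities of centre $\eta_0$ and
half-width $\Delta$, Devalle et al.~\cite{dev17} showed that the Hopf bifurcation disappears
when $\Delta/\eta_0$ exceeds $0.1453\ldots$. Delays were treated in~\cite{dev18},
Lorentzian in-degrees in~\cite{divtor,bi}, and non-Lorentzian excitabilities in all-to-all
networks in~\cite{piemon}. Global convergence was recently proved for identical noisy leaky
integrate-and-fire neurons with instantaneous inhibition~\cite{nnlif}. Our neurons have no
noise, and the feedback may be delayed by any amount.

Our criteria are analogues of the Penrose criterion in plasma physics~\cite{pen}. The
passage from linear to nonlinear stability through a Volterra equation follows work on the
Kuramoto model~\cite{die,fer} and on stochastic neurons~\cite{cor}. The estimates which it
needs come from the classical link between Riccati equations and Weyl
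functions~\cite{johmos,tes}.

Section~\ref{sec:onset} sets up the model and proves the two criteria.
Section~\ref{sec:dist} examines which distributions satisfy them, and Sec.~\ref{sec:glob}
treats arbitrary initial conditions. Section~\ref{sec:summ} is a summary. The estimates on
the firing rate are proved in Appendix~\ref{sec:app}.

\section{Onset of oscillations}\label{sec:onset}

\subsection{Model and Theory}\label{sec:model}

With $V=\tan(\theta/2)$, a theta neuron with excitability $\eta$ and input $I$ satisfies
$\dot V=V^2+\eta+I$. In the mean field description of a neutrally assortative
network~\cite{lai}, a neuron whose in-degree is $k$ times the mean receives $I=-Jks(t)$.
Here $J>0$ is the strength of inhibition ($-K$ in~\cite{lai}) and $s$ is the mean synaptic
variable. The distribution $p$ of $k$ may be any probability measure on $(0,\infty)$ with
finite mean. Its scale can be absorbed into $J$, so we do not normalise the mean. We write
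$P$ for its distribution function, and $p(k)$ for its density when there is one.

The excitabilities are independent of the degrees and have a probability density $h$. We
always assume that $h$ is \emph{admissible}:
\[
 h\in C^\infty(\mathbb R),\qquad h(0)>0,\qquad
 |h^{(j)}(\eta)|\le C_j(1+|\eta|)^{-2-j}\quad(j\ge0).
\]
Lorentzians, Gaussians and their finite mixtures are admissible.

Under the Ott/Antonsen ansatz~\cite{ottant,luk,mpr}, the voltages of neurons with given
$(\eta,k)$ have a Lorentzian distribution with centre $\re m$ and half-width $\im m$. The
function $m$ extends to complex excitabilities $\zeta$ in the upper half-plane $\HH$ as a
Herglotz function, meaning that it is holomorphic and $\im m\ge0$. Let $\rho_{k,t}$ be its
boundary measure, the weak limit of $\pi^{-1}\im m(\eta+i\epsilon,k,t)\,d\eta$ as
$\epsilon\downarrow0$. The mean field equations are
\begin{align}
 \partial_t m(\zeta,k,t)&=m^2+\zeta-Jks(t),\label{eq:m}\\
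 R(t)&=\iint h(\eta)\,\rho_{k,t}(d\eta)\,p(dk),\label{eq:R}\\
 s(t)&=(\kappa*R)(t)=\int_0^\infty\kappa(u)R(t-u)\,du.\label{eq:s}
\end{align}
Here $R$ is the population firing rate, and the \emph{kernel} $\kappa$ is a probability
density on $[0,\infty)$. An \emph{exponential synapse} has
$\kappa(u)=\tau^{-1}e^{-u/\tau}$, so that $\tau\dot s=R-s$. A \emph{delayed exponential
synapse} has this kernel shifted by $d>0$.

For a Lorentzian $h$ the inner integral in~\eqref{eq:R} is
$\pi^{-1}\im m(\eta_0+i\Delta,k,t)$. With an exponential synapse, the substitution
$b=(1+im)/(1-im)$ then gives the equations for synaptic coupling in~\cite{lai}. All of our
results concern \eqref{eq:m}--\eqref{eq:s}.

Initial data consist of a time $T\in[1,\infty]$, Herglotz functions $m(\cdot,k,-T)$
measurable in $k$, and bounded nonnegative histories of $s$ and $R$ on $t<0$.
Equation~\eqref{eq:m} is imposed for $t>-T$, and \eqref{eq:R}--\eqref{eq:s} for $t\ge0$.
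The histories are arbitrary, so they may describe earlier stimulation or just the first part
of a trajectory. When $T=\infty$, $m$ is the solution $m_q$ described next.

Let $q\ge0$ be bounded and measurable on $\mathbb R$. For $\zeta\in\HH$ the equation
\begin{equation}
 \dot m=m^2+\zeta-q(t)\label{eq:ric}
\end{equation}
has exactly one solution $m_q$ which lies in $\HH$ for all $t\in\mathbb R$. Its firing rate
$F[q](t)=\int h\,d\rho$ depends only on the past of $q$. For a constant input $c$ we have
$m_c=i\sqrt{\zeta-c}$ and $F(c)=\pi^{-1}\int h(\eta)\sqrt{(\eta-c)_+}\,d\eta$. Put
\begin{equation}
 G_c(u)=\frac1\pi\int_c^\infty h(\eta)\sin\bigl(2u\sqrt{\eta-c}\,\bigr)\,d\eta,
 \qquad u\ge0.\label{eq:G}
\end{equation}
We write $\|\cdot\|$ for the supremum norm. Appendix~\ref{sec:app} constructs $m_q$ and
proves the following lemma, in which $C$ depends only on $h$, and $C_L$ only on $h$ and $L$.

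\begin{lemma}\label{lem:F}
\begin{enumerate}
\item[(a)] $0\le F[q]\le C(1+\inf q)^{-1/2}$.
\item[(b)] Start~\eqref{eq:ric} from any Herglotz function at a time $t_0\le t-1$. The
resulting firing rate satisfies $r(t)\le C$. Moreover $r(t)-F[q](t)\to0$ as
$t-t_0\to\infty$, uniformly over initial states and over inputs with a given upper bound.
\item[(c)] We have $\|G_c\|_{L^1}\le C(1+c)^{-3/2}$. If $1+q_1$, $1+q_2$ and $1+c$ take
values in $[Q/L,Q]$, then
\begin{align*}
 \|F[q_1]-F[q_2]\|&\le C_LQ^{-3/2}\|q_1-q_2\|,\\
 \|F[q_1]-F(c)+G_c*(q_1-c)\|&\le C_LQ^{-5/2}\|q_1-c\|^2.
\end{align*}
\item[(d)] Suppose that $h$ is completely monotone on $(0,\infty)$, that is, a positive
mixture of the functions $e^{-\beta\eta}$ there. Then $q_1\le q_2$ implies
$F[q_1]\ge F[q_2]$.
\end{enumerate}
\end{lemma}

Define $\cR[s]=\int F[Jks]\,p(dk)$. By part (b), $R$ and $s$ are bounded along every
solution. Part (b) and dominated convergence also give two facts which we call
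\emph{loss of memory}. First, $R(t)-\cR[s](t)\to0$ as $t+T\to\infty$ with $t\ge0$. Second,
altering $s$ before a time $t_0$ changes $\cR[s](t)$ by an amount which tends to zero as
$t-t_0\to\infty$. Both limits are uniform over functions $s$ with a given bound.

For constant $s$ the function $\cR(s)$ is continuous and nonincreasing, and $\cR(0)>0$. It
therefore has a unique fixed point $s_*>0$, the \emph{asynchronous state}. We call this
state \emph{stable} if for every $\epsilon>0$ there are $\delta>0$ and $T_0$ with the
following property. Whenever $T\ge T_0$ and both histories are within $\delta$ of $s_*$,
every solution has $|s(t)-s_*|\le\epsilon$ for all $t\ge0$, and $s(t),R(t)\to s_*$. No
restriction is placed on the Herglotz functions $m(\cdot,k,-T)$.

In the rest of this section $c=Js_*$. For $v=s-s_*$ with $\|v\|\le s_*/2$, apply
Lemma~\ref{lem:F}(c) with $Q=1+2ck$ and $L=4$, and integrate over $k$. With $C$ now
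depending on the parameters, this gives
\begin{equation}
 \cR[s]=s_*-g*v+N[v],\qquad g=\int JkG_{ck}\,p(dk)\in L^1,\qquad
 \|N[v]\|\le C\|v\|^2.\label{eq:lin}
\end{equation}
Let a hat denote the Laplace transform, and put
$D(\lambda)=1+\hat\kappa(\lambda)\hat g(\lambda)$. Since $\hat g(0)=-\cR'(s_*)\ge0$, we have
$D(0)\ge1$. We call $s_*$ \emph{linearly unstable} if $D$ has a zero with $\re\lambda>0$.

\begin{lemma}\label{lem:stab}
If $D$ has no zero with $\re\lambda\ge0$, then $s_*$ is stable.
\end{lemma}

\begin{proof}
The Paley--Wiener theorem~\cite[Ch.~2]{gri} states that if $\phi\in L^1(0,\infty)$ and
$1+\hat\phi\ne0$ for $\re\lambda\ge0$, then $1+\phi\,*$ has an inverse $1+\varrho\,*$ with
$\varrho\in L^1(0,\infty)$. Hence $v=f+\varrho*f$, where $f=v+\kappa*g*v$.

For $t<0$ we have $f=O(\delta)$. For $t\ge0$ we have $f=\kappa*(R-s_*+g*v)$. The bracket is
$O(\delta)$ at negative times and equals $N[v]+e$ afterwards, where $e=R-\cR[s]$. By loss
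of memory $e(t)\to0$, and $e_0=\sup_{t\ge0}|e(t)|$ is small when $T$ is large. Since $N[v]$
depends only on the past, $Y(t)=\sup_{u\le t}|v(u)|$ satisfies
\[
 Y(t)\le C\bigl(\delta+e_0+Y(t)^2\bigr)
\]
as long as $Y(t)\le s_*/2$. The function $Y$ is continuous for $t\ge0$, and $Y(0)\le\delta$.
So $Y\le2C(\delta+e_0)$ for all time if $\delta+e_0$ is small.

Let $\ell=\limsup_{t\to\infty}|v(t)|$. Setting $v$ to zero before a fixed time changes
$N[v](t)$ by $o(1)$, so $\limsup|N[v]|\le C\ell^2$. Thus $\ell\le C\ell^2$. Since $\ell$ is
small, $\ell=0$, and then $R\to s_*$ by~\eqref{eq:lin}.
\end{proof}

The next lemma is a degree-theoretic Hopf theorem, in the spirit of~\cite{aleyor}.

\begin{lemma}\label{lem:hopf}
Fix $p$, $h$ and $J$. Let $\nu>0$ and $\kappa\in L^1$ depend continuously on a parameter
$\alpha$ in a closed rectangle $U\subset\mathbb R^2$. Suppose that $D(in\nu)\ne0$ on $U$
for all integers $n\ge2$, and that $D(i\nu)$ is nonzero on $\partial U$ with nonzero winding
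number. Then for every small $\epsilon>0$ there is an $\alpha\in U$ for which
\eqref{eq:m}--\eqref{eq:s} has a nonconstant periodic solution with
$\|s-s_*\|\le2\epsilon$.
\end{lemma}

\begin{proof}
We solve $v+\kappa*g*v=\kappa*N[v]$ among real continuous $2\pi$-periodic functions of
$\phi=\nu t$. Let $X$ be the subspace with no first harmonic, and let $\Pi$ be the Fourier
projection onto $X$. Convolution with $\kappa$, or with $\kappa*g$, is compact and depends
continuously on $\alpha$ in norm. The operator $1+\kappa*g\,*$ has Fourier multipliers
$D(in\nu)$, so it is injective on $X$. It therefore has an inverse $A_\alpha$ there, bounded
uniformly on $U$. By Lemma~\ref{lem:F}(c) and loss of memory, $N$ is continuous in
$(v,\nu)$.

Put $v=\epsilon(\cos\phi+w)$ with $w\in X$ and $\|w\|\le1$. We need a zero, at $\sigma=1$, of
\[
 (w,\alpha)\mapsto\Bigl(w-\frac\sigma\epsilon A_\alpha\Pi(\kappa*N),\;
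 D(i\nu)-\frac{2\sigma}\epsilon(\kappa*N)_1\Bigr),
\]
where the subscript denotes the coefficient of $e^{i\phi}$. The terms containing $N$ are
compact and of size $O(\epsilon)$. For small $\epsilon$ and $0\le\sigma\le1$ there is thus
no zero on the boundary of the domain. The Leray--Schauder degree at $\sigma=1$ equals that
at $\sigma=0$, which is the nonzero winding number.
\end{proof}

\subsection{Results}

For $y>0$ and $z\notin[0,y]$ define
\begin{equation}
 M_y=\int\sqrt{(y-k)_+}\,p(dk),\qquad
 S_y(z)=\frac12\int\frac{k\sqrt{(y-k)_+}}{z-k}\,p(dk),\label{eq:MS}
\end{equation}
and set both to zero for $y\le0$. One can think of $y$ as the in-degree above which a
neuron of given excitability is silenced, and of $z$ as the in-degree at which it resonates
with a perturbation. Our two conditions on $p$ are
\begin{align}
 \re S_y(z)&\ge-M_y&&\text{for all $y>0$ and all nonreal $z$},\tag{C1}\\
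 |S_y(z)|&\le M_y&&\text{for all $y>0$ and all nonreal $z$}.\tag{C2}
\end{align}
Clearly (C2) implies (C1). Each extends by continuity to real $z\notin[0,y]$.

To see where they come from, take the Laplace transform of~\eqref{eq:G}. For $\re\lambda>0$,
\[
 \hat g(\lambda)=\frac{2J}\pi\iint
 \frac{k\sqrt{(\eta-ck)_+}}{\lambda^2+4(\eta-ck)}\,h(\eta)\,d\eta\,p(dk).
\]
The fixed point equation reads $c/J=\pi^{-1}\sqrt c\int h(\eta)M_{\eta/c}\,d\eta$. Using it
to eliminate $J$, we find
\begin{equation}
 \hat g(\lambda)=
 \frac{\int h(\eta)\,S_{\eta/c}\bigl((\eta+\lambda^2/4)/c\bigr)\,d\eta}
      {\int h(\eta)\,M_{\eta/c}\,d\eta}.\label{eq:avg}
\end{equation}
Thus, whatever the parameters, $\hat g$ is an average of the ratios $S_y(z)/M_y$.

Conversely, every such ratio is approached by Lorentzians. Given a Lorentzian $h$, choose
\begin{equation}
 J=\pi\Big/\int h(\eta)M_\eta\,d\eta,\label{eq:J}
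\end{equation}
which makes $c=1$. Given $y$ with $M_y>0$ and a nonreal $z$, put $\eta_0=y$ and
$\lambda=2\sqrt{z-y}$, so that $\re\lambda>0$. The function
$\eta\mapsto S_\eta(\eta+\lambda^2/4)$ is bounded and continuous, and $M_\eta$ is continuous
and at most $\sqrt{\eta_+}$. Therefore
\begin{equation}
 \hat g(\lambda)\to S_y(z)/M_y\qquad\text{as }\Delta\to0.\label{eq:lim}
\end{equation}

Finally, \eqref{eq:G} is a sine transform in the variable $2\sqrt{\eta-c}$. Inverting it
gives, for every admissible $h$,
\begin{equation}
 \im\hat g(i\nu)=-\nu\,\Theta(\nu),\qquad
 \Theta(\nu)=\frac J4\int k\,h(ck+\nu^2/4)\,p(dk).\label{eq:im}
\end{equation}

\subsubsection{Exponential synapses}

\begin{theorem}\label{thm:exp}
Consider exponential synapses.
\begin{enumerate}
\item[(i)] If $p$ satisfies {\rm(C1)}, the asynchronous state is stable for every admissible
$h$ and all $J,\tau>0$.
\item[(ii)] If $p$ violates {\rm(C1)}, there are a Lorentzian $h$ and $J,\tau_0>0$ with the
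following property. Every neighbourhood of $\tau_0$ contains values of $\tau$ at which $s_*$
is linearly unstable, and values at which there is a nonconstant periodic solution. The
amplitude of this solution can be taken arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $D=E/(1+\tau\lambda)$, where $E(\lambda)=1+\tau\lambda+\hat g(\lambda)$.

(i) By~\eqref{eq:avg} and (C1), $\re(1+\hat g)\ge0$, so $\re E>0$ when $\re\lambda>0$. Also
$E(0)\ge1$. Now let $\lambda\to i\nu\ne0$ from the right. For $0<\eta<\nu^2/8$ the argument
of $S_{\eta/c}$ in~\eqref{eq:avg} tends to a negative number, and $S_y(z)\ge-M_y/2$ for
$z<0$. All other $\eta$ contribute nonnegatively to $\re(1+\hat g)$. Hence
\[
 \re E(i\nu)\ge
 \frac{\int_0^{\nu^2/8}h(\eta)M_{\eta/c}\,d\eta}{2\int h(\eta)M_{\eta/c}\,d\eta}.
\]
Theorem~\ref{thm:dist}(d), whose proof uses only~\eqref{eq:MS}, shows that $p$ has mass
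arbitrarily close to zero. So $M_y>0$ for all $y>0$, and since $h(0)>0$ the right side is
positive. Lemma~\ref{lem:stab} applies.

(ii) Consider Lorentzians with parameter $\zeta=\eta_0+i\Delta$ and with $J$ given
by~\eqref{eq:J}. Put $m_k=i\sqrt{\zeta-k}$. Poisson's formula gives
$G_k(u)=\pi^{-1}\im e^{2m_ku}$ and $\pi/J=\int\im m_k\,p(dk)$. Since
$\re m_k\le\re m_0<0$, the function $\hat g$ is analytic across the imaginary axis. Moreover
\[
 H(\nu,\zeta):=\frac\pi J\bigl(1+\re\hat g(i\nu)\bigr)
 =\im\int m_k\Bigl(1+\frac{2k}{4(\zeta-k)-\nu^2}\Bigr)p(dk).
\]
This is harmonic in $\zeta\in\HH$. It is not identically zero in $\zeta$, because
$H(\nu,i\Delta)\to\infty$ as $\Delta\to\infty$. As $\nu\to\infty$ it tends to
$\int\im m_k\,p(dk)>0$, locally uniformly in $\zeta$.

By~\eqref{eq:lim}, some Lorentzian has $\re\hat g<-1$ at a point of the right half-plane. As
$\hat g$ is bounded there, the minimum principle gives $\nu>0$ with $H(\nu,\zeta)<0$.

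We next exclude resonances. Let $\Omega$ be an open disc about this $\zeta$ with closure in
$\HH$, and let
\[
 \bar\nu=\sup\{\nu:\ H(\nu,\zeta)<0\text{ for some }\zeta\in\Omega\}\in(0,\infty).
\]
For $\nu>\bar\nu$ the harmonic function $H(\nu,\cdot)$ is nonnegative on $\Omega$, and hence
positive there. Fix $\zeta\in\Omega$ for which $\nu_0=\sup\{\nu:H(\nu,\zeta)<0\}$ exceeds
$\bar\nu/2$. Then $\re E(in\nu)>0$ for all $n\ge2$ and all $\nu$ near $\nu_0$. Being analytic
in $\nu$, $H$ changes sign at $\nu_0$. Put $\tau_0=\Theta(\nu_0)>0$.

By~\eqref{eq:im},
\[
 E(i\nu)=\frac J\pi H(\nu,\zeta)+i\nu\bigl(\tau-\Theta(\nu)\bigr).
\]
Take the rectangle $|\tau-\tau_0|\le\delta$, $|\nu-\nu_0|\le\delta'$, with $\delta$ small and
$\delta'$ much smaller. The real part of $E(i\nu)$ has opposite signs on the sides
$\nu=\nu_0\pm\delta'$, and the imaginary part has opposite signs on the other two sides. The
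winding number is therefore $\pm1$, and Lemma~\ref{lem:hopf} gives the periodic solutions.

For the instability, note that $E(\lambda)=0$ means
$\tau=\Psi(\lambda):=-(1+\hat g(\lambda))/\lambda$. We have
$\Psi(i\nu)=\Theta(\nu)+iJH(\nu,\zeta)/(\pi\nu)$. For small $\epsilon>0$, $\im\Psi$ still
has opposite signs at $\epsilon+i(\nu_0\pm\delta')$. At some point between them $\Psi$ is
real and close to $\tau_0$, and we take this value as $\tau$.
\end{proof}

A distribution which violates (C1) still confines the instability to fast synapses, by an
amount which depends on its width.

\begin{proposition}\label{prop:tau}
For exponential synapses, $s_*$ is stable if $p$ has a density with $kp(k)\le4\tau s_*$ for
all $k$.
\end{proposition}

\begin{proof}
By~\eqref{eq:im}, $\Theta(\nu)\le\tau\int_{\nu^2/4}^\infty h<\tau$. So for $\nu>0$ both
$E(i\nu)$ and $1+i\tau\nu$ lie in $\HH$. Hence $D$ avoids $(-\infty,0]$ on the imaginary
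axis, and it tends to $1$ at infinity. The argument principle and Lemma~\ref{lem:stab}
finish the proof.
\end{proof}

Note that $s_*$ does not depend on $\tau$. For the uniform distribution on
$[1-\sigma,1+\sigma]$, the main example in~\cite{lai}, the condition is
$\tau s_*\ge(1+\sigma)/(8\sigma)$.

\subsubsection{General synapses}

\begin{theorem}\label{thm:gen}
\begin{enumerate}
\item[(i)] If $p$ satisfies {\rm(C2)}, the asynchronous state is stable for every admissible
$h$, every $J>0$ and every kernel $\kappa$.
\item[(ii)] If $p$ violates {\rm(C2)}, there are a Lorentzian $h$ and $J>0$ such that $s_*$
is linearly unstable for some delayed exponential synapse, and a nonconstant periodic
solution exists for some delayed exponential synapse.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:avg} and continuity, $|\hat g|\le1$ for $\re\lambda\ge0$. Since $\kappa$ is
a probability density, $|\hat\kappa(\lambda)|<1$ there unless $\lambda=0$. Also $D(0)\ge1$.
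Lemma~\ref{lem:stab} applies.

(ii) By~\eqref{eq:lim} and the maximum principle we can arrange that
\begin{equation}
 |\hat g(i\nu)|>1\quad\text{for some }\nu>0.\label{eq:big}
\end{equation}
The rest of the proof uses nothing else. The set of such $\nu$ is bounded. Fix one which
exceeds half its supremum. Then $|\hat g(in\nu)|\le1$, and so $D(in\nu)\ne0$, for all
$n\ge2$ and all kernels.

For a delayed exponential synapse, $D(\lambda)=0$ reads
\[
 (1+\tau\lambda)e^{\lambda d}=-\hat g(\lambda).
\]
At $\lambda=i\nu$ choose $\tau>0$ to match the moduli, and then $d>0$ to match the arguments.
The logarithmic derivatives of the left side in $\tau$ and $d$ are $i\nu/(1+i\tau\nu)$ and
$i\nu$, which are independent over $\mathbb R$. So $D(i\nu)$ has winding number $\pm1$ around
a small rectangle in the $(\tau,d)$-plane, and Lemma~\ref{lem:hopf} applies. The implicit
function theorem also gives a solution $(\tau,d)$ at $\lambda=\epsilon+i\nu$ for small
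$\epsilon>0$.
\end{proof}

\section{Varying the in-degree distribution}\label{sec:dist}

We now relate the two conditions to the shape of $p$. The gamma distribution of shape $a$
has density $k^{a-1}e^{-k}/\Gamma(a)$ and coefficient of variation $a^{-1/2}$.

\begin{theorem}\label{thm:dist}
\begin{enumerate}
\item[(a)] Each of {\rm(C1)} and {\rm(C2)} is preserved by taking mixtures, by multiplying
$k$ by an independent positive random variable, and by reweighting $p$ with a nonnegative,
convex, nonincreasing function.
\item[(b)] {\rm(C1)} holds if $p$ has a density with $p(k)/k$ nonincreasing on $(0,\infty)$.
The power of $k$ is optimal: {\rm(C1)} fails for the density proportional to $k^\beta$ on
$(0,1)$ whenever $\beta>1$.
\item[(c)] {\rm(C2)} holds if $p$ has a density which is convex and nonincreasing on
$(0,\infty)$.
\item[(d)] There is a constant $a_*\in[2,5/2)$ such that the gamma distribution satisfies
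{\rm(C1)} if and only if $a\le a_*$. It satisfies {\rm(C2)} if and only if $a\le1$. For
general $p$, {\rm(C1)} implies $\int k^{-a}p(dk)=\infty$ for all $a>a_*$, and {\rm(C2)}
implies the same for all $a>1$.
\item[(e)] If {\rm(C1)} holds, the coefficient of variation of $p$ is at least $1/\sqrt{12}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions make sense for any measure on $(0,\infty)$ which is finite on bounded sets,
and we allow such measures in this proof. For nonreal $z$ the function $k/(z-k)$ is bounded,
which justifies the exchanges of integrals below.

(a) The quantities $M_y$ and $S_y$ are linear in $p$. Replacing $k$ by $\xi k$ turns them
into $\sqrt\xi\,M_{y/\xi}$ and $\sqrt\xi\,S_{y/\xi}(z/\xi)$. This proves the first two
claims.

For a weight $w$, it suffices to write $w(k)\sqrt{(y-k)_+}$ as a positive mixture of the
functions $\sqrt{(y'-k)_+}$. On $(0,y)$, $w$ is the constant $w(y)$ plus a positive mixture
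of the functions $(x-k)_+$ with $x\le y$. For such $x$, differentiating twice shows that
$(x-k)_+\sqrt{(y-k)_+}$ is convex. It is nonincreasing and vanishes for $k\ge x$, so it is
itself a positive mixture of functions $(x'-k)_+$. Finally,
\[
 (x'-k)_+=\frac2\pi\int_0^{x'}\frac{\sqrt{(y'-k)_+}}{\sqrt{x'-y'}}\,dy'.
\]

(b) We have
\[
 2\bigl(M_y+S_y(z)\bigr)=\int\frac{2z-k}{z-k}\sqrt{(y-k)_+}\,p(k)\,dk.
\]
The function $\sqrt{(y-k)_+}\,p(k)/k$ is nonincreasing, so it is a positive mixture of
indicators of intervals $(0,x)$. By scaling it suffices to show that
\[
 \Phi(z)=\int_0^1\frac{k(2z-k)}{z-k}\,dk=z^2\log\frac z{z-1}-z+\frac12
\]
has nonnegative real part on $\HH$. At real $x\ne0,1$, with $\xi=(1-x)^2/x^2$,
\[
 \re\Phi(x+i0)=\frac{x^2}2\,(\xi-1-\log\xi)\ge0.
\]
As $z$ tends to $0$, $1$ and $\infty$, $\re\Phi$ tends to $1/2$, $+\infty$ and $1$
respectively. The minimum principle gives the claim.

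If $k^\beta dk$ on $(0,1)$ satisfied (C1), letting $y\to\infty$ and then
$z\to\frac12+i0$ would give
\[
 \mathrm{PV}\!\int_0^1k^{\beta-1}\,\frac{k(1-k)}{\frac12-k}\,dk\ge0.
\]
Pairing $k$ with $1-k$ shows that this integral is negative when $\beta>1$.

(c) By (a) it suffices to treat Lebesgue measure, and by scaling we may take $y=1$. Then
\[
 \frac{S_1(z)}{M_1}=\frac34\int_0^1\frac{k\sqrt{1-k}}{z-k}\,dk .
\]
This is analytic off $[0,1]$, vanishes at infinity, and is continuous up to each side of the
cut. So it is enough to bound it on the cut. The substitution $k=1-x^2$ shows that its values
at $z=1-u$, $0<u<1$, are $X\pm iY$ with
\[
 X=1-\tfrac32u-\tfrac32\sqrt u\,(1-u)\artanh\sqrt u,\qquad
 Y^2=\tfrac{9\pi^2}{16}\,u(1-u)^2\le6u(1-u)^2.
\]
The power series of $\artanh$ gives
$u(1-u)\le\sqrt u\,(1-u)\artanh\sqrt u\le u(1-\frac23u)$. Thus $X$ lies between
$X_-=1-3u+u^2$ and $X_+=1-3u+\frac32u^2$. Now
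\[
 1-X_-^2=6u(1-u)^2+u^2-u^4,\qquad 1-X_+^2=6u(1-u)^2+3u^3-\tfrac94u^4.
\]
Both are at least $Y^2$, so $X^2+Y^2\le1$.

(d) First consider the measures $k^{a-1}dk$, $a>0$. If one of them satisfies a condition,
then so do those with smaller $a$, by (a) with the weight $k^{-\epsilon}$. The set of such
$a$ is closed in $(0,\infty)$, by continuity. Evaluating beta integrals gives
$S_1(z)/M_1\to a$ as $z\downarrow1$. Together with (c), this shows that (C2) holds exactly
for $a\le1$.

By (b), (C1) holds for $a=2$. For $a=5/2$ we use
$\mathrm{PV}\int_0^1\sqrt{k(1-k)}\,(x-k)^{-1}dk=\pi(x-\frac12)$ and $M_1=\pi/16$ to find
\[
 1+\frac{\re S_1(x+i0)}{M_1}=\tfrac12(1-2x)(1-8x^2),\qquad 0<x<1.
\]
This is negative at $x=2/5$. Hence (C1) holds exactly for $a\le a_*$, for some
$a_*\in[2,5/2)$.

Now suppose that $p$ satisfies one of the conditions and that $\int k^{-a}p(dk)<\infty$.
Mixing the dilations $k\mapsto\xi k$ of $p$ with weight $\xi^{a-1}d\xi$ gives this finite
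constant times $k^{a-1}dk$. So $k^{a-1}dk$ satisfies the same condition. This proves the
last statement of (d), and with it the necessity of the thresholds for gamma distributions.
Their sufficiency follows from (a) with the weight $e^{-k}$.

(e) Take $y$ with $M_y>0$, and let $\mu_1,\mu_2$ be the first two moments of the probability
measure $M_y^{-1}\sqrt{(y-k)_+}\,p(dk)$. On $\HH$ the function $Z=2+2S_y/M_y$ has
$\re Z\ge0$ and $\im Z\le0$. So $4-Z^2$ is a Herglotz function. It is analytic off $[0,y]$,
real on the rest of the real line and zero at infinity. Therefore
\[
 4-Z(z)^2=\int_{[0,y]}\frac{\sigma(dk)}{k-z}
\]
for a positive measure $\sigma$. As $z\uparrow0$ we have $Z\to1$, so
$\int k^{-1}d\sigma=3$. Expanding at infinity gives $\int d\sigma=4\mu_1$ and
$\int k\,d\sigma=4\mu_2+\mu_1^2$. By the Cauchy--Schwarz inequality
$16\mu_1^2\le3(4\mu_2+\mu_1^2)$, that is, $\mu_2\ge\frac{13}{12}\mu_1^2$. Let $y\to\infty$.
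\end{proof}

Part (a) identifies a kind of broadening under which stability for all parameters is never
lost, namely multiplication of the degrees by independent random factors. Variance does not
order distributions in this way. By (d), every lognormal distribution violates (C1). So does
every distribution bounded away from zero, including a power law with a lower cutoff and
infinite variance. By contrast, the density $2k$ on $(0,1)$ satisfies (C1), although its
coefficient of variation is only $1/\sqrt8$.

In the uniform family on $[1-\sigma,1+\sigma]$, only the member $\sigma=1$ satisfies (C1).
None of the shifted beta distributions of~\cite{lai} does. The exponential distribution, and
the power laws $p(k)\propto(1+k)^{-\beta}$ with $\beta>2$, satisfy (C2). For these no delay
can destabilise the asynchronous state.

\section{Arbitrary initial conditions}\label{sec:glob}

A stable asynchronous state might coexist with a large oscillation. To exclude this we assume
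that, for some $a>0$,
\begin{equation}
 P(k)/k^a\ \text{ is nonincreasing on }(0,\infty).\label{eq:broad}
\end{equation}
The smaller $a$ is, the more widely $\log k$ is spread. The gamma distribution of shape $a$
satisfies~\eqref{eq:broad}, and every nonincreasing density satisfies it with $a=1$. We say
that the pair $(p,h)$ is \emph{convergent} if $s(t),R(t)\to s_*$ for every $J>0$, every
kernel $\kappa$ and every solution.

\begin{theorem}\label{thm:glob}
\begin{enumerate}
\item[(i)] For every admissible $h$ there is $a_0>0$ such that $(p,h)$ is convergent whenever
\eqref{eq:broad} holds with $a\le a_0$.
\item[(ii)] If $h$ is also completely monotone on $(0,\infty)$, one can take $a_0=1$.
\item[(iii)] Let $h$ be admissible and proportional to $e^{-\beta\eta}$ on $(0,\infty)$, and
let $p$ be a gamma distribution. Then $(p,h)$ is convergent if and only if the coefficient of
variation of $p$ is at least $1$.
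\end{enumerate}
\end{theorem}

\begin{proof}
Let $s_-$ and $s_+$ be the lower and upper limits of $s(t)$ as $t\to\infty$. By~\eqref{eq:s}
and loss of memory,
\begin{equation}
 \liminf\cR[s]\le s_-\le s_+\le\limsup\cR[s].\label{eq:sand}
\end{equation}
In evaluating the outer terms we may alter $s$ before any fixed time. By
Lemma~\ref{lem:F}(c) with $Q=L=2$, there is $q_0\in(0,1]$ such that $F[q]\ge F(0)/2$ whenever
$0\le q\le q_0$. Since \eqref{eq:broad} makes $P$ positive on $(0,\infty)$, it follows that
$s_->0$. We may therefore assume that $s$ takes values in $[s_-/2,2s_+]$.

It suffices to prove $s_-=s_+$. Indeed, Lemma~\ref{lem:F}(c) then gives
$R(t)\to\cR(s_+)$, so the limit is the fixed point $s_*$.

(i) Let $a\le1/4$. All constants in this part depend only on $h$. By~\eqref{eq:broad},
$P(lu)\le(1+u)^{1/4}P(l)$ for all $l,u>0$, and $p$ has a density with $kp(k)\le aP(k)$. Hence
\begin{align}
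 \int(1+k/l)^{-1/2}\,p(dk)
 &=\frac12\int_0^\infty\frac{P(lu)\,du}{(1+u)^{3/2}}\le2P(l),\label{eq:i1}\\
 \int\frac kl\,(1+k/l)^{-3/2}\,p(dk)
 &\le a\int_0^\infty\frac{P(lu)\,du}{(1+u)^{3/2}}\le4aP(l).\label{eq:i2}
\end{align}

Put $\ell=1/(Js_+)$. Counting only the neurons with $k\le q_0\ell/2$, and
using~\eqref{eq:broad}, gives
\begin{equation}
 s_-\ge\tfrac12F(0)P(q_0\ell/2)\ge P(\ell)/C.\label{eq:low}
\end{equation}
Lemma~\ref{lem:F}(a), \eqref{eq:i1} and~\eqref{eq:low} give
\[
 s_+\le CP(2\ell s_+/s_-)\le C(s_+/s_-)^{1/4}P(\ell)\le C(s_+/s_-)^{1/4}s_-.
\]
Thus $s_+/s_-\le L_0$, where $L_0$ depends only on $h$.

Let $\bar s=(s_++s_-)/2$. Apply Lemma~\ref{lem:F}(c) with $Q=1+2k/\ell$ and $L=4L_0$, and
then~\eqref{eq:i2} and~\eqref{eq:low}:
\[
 \|\cR[s]-\cR(\bar s)\|\le C\|s-\bar s\|\int\frac{Jk\,p(dk)}{(1+k/\ell)^{3/2}}
 \le Ca\,\frac{P(\ell)}{s_+}\,\|s-\bar s\|\le C'a\|s-\bar s\|.
\]
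By altering the past of $s$ we can make $\|s-\bar s\|$ as close as we like to $(s_+-s_-)/2$.
Then \eqref{eq:sand} gives $s_+-s_-\le C'a(s_+-s_-)$. Take $a_0=\min\{1/4,1/(2C')\}$.

(ii) By Lemma~\ref{lem:F}(d) and~\eqref{eq:sand}, $s_+\le\cR(s_-)$ and $s_-\ge\cR(s_+)$. We
conclude by the usual argument for monotone negative feedback. For constant $s>0$,
\[
 s\cR(s)=\int_0^\infty\bigl(-F'(q)\bigr)\,sP\Bigl(\frac q{Js}\Bigr)\,dq,
\]
and $F'<0$ because $h>0$ on $(0,\infty)$. Suppose $s_-<s_+$. Then
$s_-P(q/(Js_-))\le s_+P(q/(Js_+))$ for all $q$, by~\eqref{eq:broad} with $a\le1$. The
inequality is strict for large $q$, since $P\to1$. This gives the contradiction
\[
 s_-s_+\le s_-\cR(s_-)<s_+\cR(s_+)\le s_+s_-.
\]

(iii) Shapes $a\le1$ are covered by (ii). For any shape, $F(q)=F(0)e^{-\beta q}$ and
$\cR(s)=F(0)(1+\beta Js)^{-a}$ for constant inputs. Hence
\[
 \hat g(0)=-\cR'(s_*)=\frac{a\beta Js_*}{1+\beta Js_*}.
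\]
The fixed point equation shows that $Js_*\to\infty$ as $J\to\infty$. If $a>1$, then
$\hat g(0)>1$ for large $J$, and \eqref{eq:big} holds by continuity. The proof of
Theorem~\ref{thm:gen}(ii) gives a nonconstant periodic solution.
\end{proof}

The dependence of $a_0$ on $h$ cannot be removed. For every $a>0$ the density $ak^{a-1}$ on
$(0,1)$ satisfies~\eqref{eq:broad}. Its jump at $k=1$ makes $S_2(z)$ unbounded, so it
violates (C2) and Theorem~\ref{thm:gen}(ii) applies.

\section{Summary}\label{sec:summ}

We have characterised the in-degree distributions for which the asynchronous state of the
inhibitory mean field equations \eqref{eq:m}--\eqref{eq:s} is locally stable at all
parameter values. The condition is (C1) for exponential synapses and (C2) for arbitrary
kernels. So the wiring alone can remove the oscillatory instability. It does so only if it
supplies enough neurons of low in-degree, and a large variance or a heavy upper tail cannot
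replace these. For this question Lorentzian excitabilities lose no generality: a degree
distribution which gives no linear instability for any Lorentzian gives stability for every
admissible density. Under~\eqref{eq:broad}, with an exponent depending on $h$, oscillations
of all amplitudes are excluded.

Several questions remain. We have not shown that (C1) or (C2) by itself excludes large
oscillations coexisting with the stable state, nor determined the stability of the periodic
solutions which we construct. We have taken the mean field equations as given, and make no
claim about finite networks. Assortativity, gap junctions and a second, excitatory population
would each change the averaging formula~\eqref{eq:avg}, and it would be of interest to know
what replaces it.

\appendix
\section{Estimates for the firing rate}\label{sec:app}

We construct $m_q$ and prove Lemma~\ref{lem:F}.

\subsection{The Riccati equation}

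Write $\zeta=\eta+i\Delta\in\HH$ and suppose that $1\le1+q\le Q$. Put
$\Lambda=(Q+|\zeta|)^{1/2}$ and $\gamma=\Delta/\Lambda^2<1$. Constants in this subsection are
absolute.

A solution of~\eqref{eq:ric} with $\im m(t_0)\ge0$ has the form $m=-\dot\psi/\psi$, where
$\ddot\psi=(q-\zeta)\psi$. The quantity $W=-\im(\dot\psi\bar\psi)=|\psi|^2\im m$ satisfies
$\dot W=\Delta|\psi|^2$. So $\psi\ne0$ and $m\in\HH$ for all later times. Fix $t$ and
normalise $\psi(t)=1$, so that $\psi(u)=\exp\int_u^tm$.

Since $|\ddot\psi|\le\Lambda^2|\psi|$, the $L^2$ norm of $\psi$ on an interval of length
$1/\Lambda$ controls its Cauchy data, by Sobolev's inequality. Thus for $t\ge t_0+1$,
\[
 \im m(t)\ge\Delta\int_{t-1/\Lambda}^t|\psi|^2
 \ge\frac{\gamma\Lambda}C\Bigl(1+\frac{|m(t)|^2}{\Lambda^2}\Bigr).
\]
This gives the first chain of inequalities in
\begin{equation}
 \frac{\gamma\Lambda}C\le\im m\le|m|\le\frac{C\Lambda}\gamma,\qquad
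 |\psi(u)|^2\le C\gamma^{-2}e^{-\gamma^2\Lambda(t-u)/C}\quad(t_0+1\le u\le t).\label{eq:bd}
\end{equation}
The bound on $\psi$ follows from that chain and
$\dot W/W=\Delta/\im m\ge\gamma^2\Lambda/C$.

For solutions $m_1,m_2$ with inputs $q_1,q_2$, variation of constants gives
\begin{equation}
 (m_1-m_2)(t)=\psi_1(u)\psi_2(u)\,(m_1-m_2)(u)-\int_u^t\psi_1\psi_2\,(q_1-q_2).
 \label{eq:diff}
\end{equation}
If $q_1=q_2$, taking $u=t_0+1$ yields
\begin{equation}
 |m_1-m_2|(t)\le C\Lambda\gamma^{-3}e^{-\gamma^2\Lambda(t-t_0-1)/C}.\label{eq:forget}
\end{equation}
Letting $t_0\to-\infty$ shows that $m_q$ exists, is unique and is holomorphic in $\zeta$.
Letting $u\to-\infty$ in~\eqref{eq:diff} gives
\begin{equation}
 \|m_{q_1}-m_{q_2}\|\le C\gamma^{-4}\Lambda^{-1}\|q_1-q_2\|.\label{eq:lip}
\end{equation}
For a constant input $c$, \eqref{eq:bd} shows that $e_c(u)=e^{2m_cu}$ has
$\|e_c\|_{L^1(0,\infty)}\le C\gamma^{-4}\Lambda^{-1}$. The difference $f=m_q-m_c$ solves
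$\dot f=2m_cf+f^2-(q-c)$. Hence
\begin{equation}
 \|m_q-m_c+e_c*(q-c)\|=\|e_c*f^2\|\le C\gamma^{-12}\Lambda^{-3}\|q-c\|^2.\label{eq:quad}
\end{equation}

\subsection{Positivity}

By~\eqref{eq:bd}, the function $\psi$ belonging to $m_q$ is square integrable at $-\infty$.
So $m_q(\cdot,t)$ is the Weyl function of $-d^2/du^2+q$ on $(-\infty,t]$ with a Dirichlet
condition at $t$, and $\rho$ is its spectral measure. We use the following standard
facts~\cite[Ch.~9]{tes}. The measure $\rho$ is supported in $[\inf q,\infty)$, and $m_q$
continues analytically to the complement of this half-line. For real $\zeta<\inf q$,
\[
 \partial_\zeta m_q=\int\frac{\rho(dx)}{(x-\zeta)^2}=\int_{-\infty}^t\psi^2,
\]
where $\psi$ is the positive solution which decays at $-\infty$ and has $\psi(t)=1$. By the
maximum principle, $\psi$ decreases when $q$ increases.

At $\zeta=-1$, comparison with the constant input $\inf q$ gives
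\begin{equation}
 \int\frac{\rho(dx)}{(1+x)^2}\le\frac1{2\sqrt{1+\inf q}}.\label{eq:mass}
\end{equation}
This proves part (a).

For part (d), fix $\zeta<0$ and put
$\mu_n=\partial_\zeta^nm_q/n!=\int(x-\zeta)^{-n-1}\rho(dx)$ for $n\ge1$. These functions of
$t$ are nonnegative and bounded. Differentiating~\eqref{eq:ric} in $\zeta$ and integrating
in time gives
\[
 \mu_1(t)=\int_{-\infty}^t\psi^2,\qquad
 \mu_n(t)=\int_{-\infty}^t\psi^2\sum_{j=1}^{n-1}\mu_j\mu_{n-j}\quad(n\ge2).
\]
By induction every $\mu_n$ decreases when $q$ increases. So does
$\int(1+\beta x/n)^{-n}\rho(dx)$, for $\beta>0$ and $n\ge2$. Letting $n\to\infty$ gives the
same for $\int e^{-\beta x}\rho(dx)$, and mixing over $\beta$ proves (d).

For the uniform bound in part (b), take $\zeta=i$. Let $\psi$ and $\psi_q$ belong to $m$ and
$m_q$, and let $\varphi$ solve the same linear equation with $\varphi(t)=0$ and
$\dot\varphi(t)=-1$. Then $\psi-\psi_q=(m-m_q)(t)\,\varphi$. Since $q\ge0$, the function
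$|\varphi|$ is convex, so $|\varphi(u)|\ge t-u$. Taking norms in $L^2(t-1,t)$ and using
$\dot W=|\psi|^2$, we obtain at time $t$
\[
 |m-m_q|\le\sqrt3\,\bigl(\sqrt{\im m}+\sqrt{\im m_q}\,\bigr).
\]
Hence $\sqrt{\im m}\le\sqrt{\im m_q}+\sqrt3$. By~\eqref{eq:bd} neither function has a linear
term in its Herglotz representation, so for each of them the imaginary part at $i$ equals
$\int(1+x^2)^{-1}\rho(dx)$. Now \eqref{eq:mass} gives $\im m_q(i,t)\le1$, and therefore
$r(t)\le C\im m(i,t)\le C$.

\subsection{Averaging over excitabilities}

We use the almost analytic extensions of the Helffer--Sj\"ostrand
calculus~\cite[Ch.~2]{dav}. Put $\langle\eta\rangle=(Q^2+\eta^2)^{1/2}$, and let $\phi$ be a
smooth real function with
\begin{equation}
 |\phi^{(j)}(\eta)|\le A\langle\eta\rangle^{-2-j},\qquad0\le j\le13.\label{eq:sym}
\end{equation}
Choose a smooth $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$, and set
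\[
 \tilde\phi(\zeta)=\chi\bigl(\Delta/\langle\eta\rangle\bigr)
 \sum_{j=0}^{12}\phi^{(j)}(\eta)\frac{(i\Delta)^j}{j!}.
\]
On the support of $\tilde\phi$, $\Lambda^2$ is comparable to $\langle\eta\rangle$, and
$|\bar\partial\tilde\phi|\le CA\langle\eta\rangle^{-3}\gamma^{12}$. Consequently
\begin{equation}
 \int_\HH|\bar\partial\tilde\phi|\,\gamma^{-12}\Lambda^{-j}\,d\eta\,d\Delta
 \le CA\,Q^{-1-j/2},\qquad j=-1,1,3.\label{eq:int}
\end{equation}
For any solution started at least one time unit earlier,
\begin{equation}
 \int\phi\,d\rho=\frac2\pi\re\int_\HH m\,\bar\partial\tilde\phi\,d\eta\,d\Delta.\label{eq:HS}
\end{equation}
For compactly supported $\phi$ this is Stokes' theorem applied to
$\tilde\phi(\zeta)m(\zeta+i\epsilon)$, followed by $\epsilon\downarrow0$. In general apply
it to $\phi(\eta)\chi(|\eta|/n)$ and let $n\to\infty$. The limits are dominated
by~\eqref{eq:bd} and the bounds leading to~\eqref{eq:int}.

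Take $\phi=h$, for which~\eqref{eq:sym} holds with $A$ depending on $Q$. Then
\eqref{eq:forget}, \eqref{eq:int}, \eqref{eq:HS} and dominated convergence complete the proof
of part (b).

For part (c), all the measures $\rho$ involved are supported where $1+\eta\ge Q/L$. So we may
replace $h$ by
\[
 \phi(\eta)=h(\eta)\bigl[1-\chi\bigl(L(1+\eta)/Q\bigr)\bigr],
\]
which satisfies~\eqref{eq:sym} with $A$ depending only on $h$ and $L$. For fixed $u\ge0$ the
function $\zeta\mapsto e_c(u)$ is bounded and holomorphic on $\HH$ and continuous up to the
real line. Its imaginary part there is $\sin\bigl(2u\sqrt{(\eta-c)_+}\,\bigr)$. The proof
of~\eqref{eq:HS} therefore also gives
\[
 G_c(u)=\frac2\pi\re\int_\HH e_c(u)\,\bar\partial\tilde\phi\,d\eta\,d\Delta.
\]
Integrate \eqref{eq:lip} and~\eqref{eq:quad} against $|\bar\partial\tilde\phi|$ and
use~\eqref{eq:int} with $j=1$ and $j=3$. This gives the two inequalities of part (c). The
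bound on $\|G_c\|_{L^1}$ follows in the same way from that on $\|e_c\|_{L^1}$, with $Q=1+c$
and $L=1$. \qed

\end{document}
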